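# An elementary proof of the upper bound for variational free energy of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Watanabe, Shiga and Watanabe showed that the variational free energy of a bipartite Bayesian network with discrete hidden variables exceeds the empirical entropy by at most $\nu\log n+C$. Their proof computes the variational posterior and estimates the resulting digamma and log-gamma functions. In this paper, we obtain the bound from the uniform distribution on a box, using only the volume of the box and Taylor's theorem. The coefficient is the same, and one constant $C$ serves for every sample size and every possible sample. We also make explicit a condition on zero probabilities that the original proof uses tacitly, and show that it cannot be omitted.

**Keywords** Bipartite Bayesian networks · Variational free energy · Trial distribution

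## 1 Introduction

Bayesian networks with hidden variables are non-identifiable, so their free energy is not determined by the number of parameters as it is in regular models. Its asymptotic form has been studied by algebraic-geometric methods (Watanabe 2001; Yamazaki and Watanabe 2003). In applications, the free energy is often replaced by the variational free energy, which results from treating the parameters and the hidden variables as independent under the posterior (Attias 1999).

For bipartite networks, Watanabe et al. (2009) proved an upper bound of the form $\nu\log n+C$ on the variational free energy minus the empirical entropy. Their bound holds with probability 1 for every sample size $n$. More general methods were developed later. Watanabe (2012) bounded the average variational free energy of latent variable models, and Yang et al. (2020) gave bounds that hold with high probability. For mixture models, Wang and Yang (2024) obtained matching upper and lower bounds by the Laplace approximation.

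In this paper, we give a short proof of the theorem of Watanabe et al. (2009). The variational free energy is a minimum, so it suffices to evaluate one trial distribution, which need not resemble the optimal one. We take the parameters to be uniform on a box. The coefficient $\nu$ is then obtained by counting the sides of the box, and the symmetry of its sides keeps the remaining term bounded whatever the data are. The ideas taken from earlier work are identified in Sect. 7.3.

Sections 2–4 define the model, the prior and the variational free energy. Section 5 states the theorem and Sect. 6 proves it. Section 7 discusses zero probabilities, continuous observations and earlier proofs, and Sect. 8 concludes.

## 2 Bayesian networks

The network has hidden nodes $z=(z_1,\dots,z_K)$ with $z_k\in\{1,\dots,T_k\}$ and observation nodes $x=(x_1,\dots,x_N)$ with $x_j\in\{1,\dots,Y_j\}$. Its parameter $\omega=\{a,b\}$ consists of the probability vectors

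$$a_k=(a_{(k,i)})_{i=1}^{T_k},\qquad b_{(j,\cdot|z)}=(b_{(j,l|z)})_{l=1}^{Y_j}.$$

We call these vectors the *rows* of $\omega$ and their components its *entries*, and we write $b_z=\{b_{(j,\cdot|z)}\}_{j=1}^N$. The model is

$$p(x,z|\omega)=\prod_{k=1}^K a_{(k,z_k)}\prod_{j=1}^N b_{(j,x_j|z)},\qquad p(x|\omega)=\sum_z p(x,z|\omega).\tag{1}$$

Each $b_z$ has $M=\sum_{j=1}^N(Y_j-1)$ degrees of freedom.

## 3 Bayesian learning

Let $X^n=(X_1,\dots,X_n)$ be an independent sample from a true distribution $p_0$. Under the conjugate prior, the rows are independent Dirichlet vectors with hyperparameters $\phi_0,\xi_0>0$:

$$\varphi(\omega)\propto\prod_{k,i}a_{(k,i)}^{\phi_0-1}\prod_{z,j,l}b_{(j,l|z)}^{\xi_0-1}.\tag{2}$$

This is a density in the coordinates that remain when any one entry of each row is expressed as 1 minus the sum of the others. The Bayesian free energy and the empirical entropy are

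$$F(X^n)=-\log\int\prod_{i=1}^n p(X_i|\omega)\,\varphi(\omega)\,d\omega,\qquad S(X^n)=-\sum_{i=1}^n\log p_0(X_i).$$

## 4 Variational Bayesian learning

Let $Z^n=(Z_1,\dots,Z_n)$ be the hidden variables of the sample. The variational free energy is

$$\overline F(X^n)=\min_{r,Q}\left\{\left\langle\log\frac{r(\omega)}{\varphi(\omega)}\right\rangle_r+\left\langle\log\frac{Q(Z^n)}{\prod_{i=1}^n p(X_i,Z_i|\omega)}\right\rangle_{Qr}\right\}.\tag{3}$$

Here $r$ ranges over all densities of $\omega$, $Q$ ranges over all distributions of $Z^n$, and the brackets denote expectation. The expression in braces equals $F(X^n)$ plus the Kullback information from $Q(Z^n)r(\omega)$ to the Bayesian posterior, so $\overline F(X^n)\ge F(X^n)$.

## 5 Main results

We work under three conditions.

**(A1)** The true distribution $p_0$ is a network of the form (1) with $H\le K$ hidden nodes, of which the $k$th has $S_k\le T_k$ states. Its parameter is $\{a^*,b^*\}$. For $k>H$, put $S_k=1$ and $a^*_{(k,1)}=1$.

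**(A2)** The prior is (2).

**(A3)** All entries of $b^*$ are positive, or $\xi_0\le 1/2$.

**Theorem 1 (Main result)** *Under (A1)–(A3), there is a constant $C$ such that*

$$\overline F(X^n)-S(X^n)\le\nu\log n+C\tag{4}$$

*for every $n\ge1$ and every sample with $\prod_i p_0(X_i)>0$, and hence with probability 1. Here*

$$\nu=\phi_0\sum_{k=1}^K T_k-\frac K2+\min_{\{u_k\}}\left\{\frac M2\prod_{k=1}^K u_k-\Big(\phi_0-\frac12\Big)\sum_{k=1}^K u_k\right\},\tag{5}$$

*where the $u_k$ are integers with $S_k\le u_k\le T_k$.*

This is Theorem 2 of Watanabe et al. (2009). Condition (A3) is not printed there, but the proof given there needs it, and the statement is false without it. Section 7.1 gives a counterexample and a corrected bound for the remaining case. The entries of $a^*$ are allowed to vanish.

For minimizing $u_1,\dots,u_K$, (5) can be rearranged as

$$\nu=\frac R2+\phi_0D,\qquad R=\sum_{k=1}^K(u_k-1)+M\prod_{k=1}^K u_k,\qquad D=\sum_{k=1}^K(T_k-u_k).\tag{6}$$

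Thus $R$ counts the parameters of a network that uses $u_k$ states of the $k$th hidden node, and $D$ counts the unused states.

## 6 Proof of Theorem 1

Fix minimizing $u_1,\dots,u_K$, and call $z$ *active* if $z_k\le u_k$ for all $k$. All constants below are independent of $n$ and of the sample.

**Choice of $Q$.** We first realize $p_0$ with exactly $u_k$ states of the $k$th node. Since $u_k\ge S_k$, there is a map $\pi_k$ from $\{1,\dots,u_k\}$ onto the support of $a_k^*$. Define $a'_k$ by sharing each mass $a^*_{(k,s)}>0$ equally among the states in $\pi_k^{-1}(s)$, and giving mass 0 to the states above $u_k$. Put $b'_z=b^*_{(\pi_1(z_1),\dots,\pi_H(z_H))}$ for active $z$, and give the other $b'_z$ uniform rows.

Under $\omega'=\{a',b'\}$, the variables $\pi_k(z_k)$ are independent with laws $a^*_k$, so $p(x|\omega')=p_0(x)$. Exactly $D$ entries of $a'$ vanish. Let $L$ be the number of vanishing entries of $b'$, which is 0 if $b^*$ is positive.

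Substituting $Q(Z^n)=\prod_i p(X_i,Z_i|\omega')/p_0(X_i)$ into (3) gives, for any $r$,

$$\overline F(X^n)-S(X^n)\le\Big\langle\log\frac r\varphi\Big\rangle_r+n\max_{x,z}\langle f_{x,z}\rangle_r,\qquad f_{x,z}(\omega)=\log\frac{p(x,z|\omega')}{p(x,z|\omega)}.\tag{7}$$

The maximum is over the finitely many pairs with $p(x,z|\omega')>0$, since only these occur under $Q$.

**Choice of $r$.** In each row, eliminate one entry that is positive at $\omega'$, and use the remaining entries as coordinates. Fix $\varepsilon>0$ so small that every entry that is positive at $\omega'$, eliminated or not, stays positive on the closed cube $W$ with center $\omega'$ and half-width $\varepsilon$. Let $r$ be uniform on the box $B_n\subset W$ with the following sides, where $\theta'$ is the value of the coordinate $\theta$ at $\omega'$.

| Type | Coordinate $\theta$ | Side of $B_n$ | Number |
|---|---|---|---|
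| I | $\theta'>0$, in $a$ or in $b_z$ with $z$ active | $[\theta'-\varepsilon/\sqrt n,\ \theta'+\varepsilon/\sqrt n]$ | $R-L$ |
| II | $\theta'=0$ | $[\varepsilon/(2n),\ \varepsilon/n]$ | $D+L$ |
| III | in $b_z$ with $z$ not active | $[\theta'-\varepsilon,\ \theta'+\varepsilon]$ | the rest |

All entries are positive on $B_n$, so the box lies in the parameter space.

**The first term of (7).** On $B_n$, the entries of type II are within constant factors of $1/n$, and all other entries are bounded away from 0. Hence, on $B_n$,

$$r=\frac1{\operatorname{vol}B_n}=c_1\,n^{(R-L)/2+D+L},\qquad \varphi\ge c_2\,n^{-(\phi_0-1)D-(\xi_0-1)L},$$

with constants $c_1,c_2>0$. Dividing and using (6), we obtain

$$\Big\langle\log\frac r\varphi\Big\rangle_r\le\Big\{\nu+\Big(\xi_0-\frac12\Big)L\Big\}\log n+\log\frac{c_1}{c_2}.\tag{8}$$

**The second term of (7).** Suppose $p(x,z|\omega')>0$. Then $z$ is active and every factor of $p(x,z|\omega)$ in (1) is positive on $W$. So $f_{x,z}$ is smooth on $W$, vanishes at $\omega'$, and does not depend on the coordinates of type III. Let $h$ be the vector of the differences $\theta-\theta'$ of types I and II. By Taylor's theorem, there are a constant vector $v$ and a constant $c_3$ such that

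$$f_{x,z}(\omega)\le v\cdot h+c_3\|h\|^2\qquad(\omega\in W).$$

Under $r$, each component of $h$ has mean $0$ (type I) or $3\varepsilon/(4n)$ (type II), and its square is at most $\varepsilon^2/n$. Therefore

$$n\max_{x,z}\langle f_{x,z}\rangle_r\le c_4.\tag{9}$$

Combining (7), (8) and (9) gives

$$\overline F(X^n)-S(X^n)\le\Big\{\nu+\Big(\xi_0-\frac12\Big)L\Big\}\log n+C.\tag{10}$$

By (A3), $(\xi_0-\frac12)L\le0$, and (4) follows. □

## 7 Discussion

This section examines condition (A3), applies the proof to other observation models, and compares it with earlier arguments. None of this is needed for Sect. 6.

### 7.1 Effect of zero probabilities

Condition (A3) was used only in the last line of the proof, so (10) holds under (A1) and (A2) alone. The following proposition shows that (4) does not.

**Proposition 1** *Assume (A1) and (A2), with $b^*_{(j,1|z)}=1$ for all $j$ and $z$. Then there is a constant $C'$ such that, with probability 1,*

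$$\overline F(X^n)-S(X^n)\ge M\xi_0\log n-C'.$$

*Proof* Every observation equals $x=(1,\dots,1)$, so $S(X^n)=0$. Since $p(x|\omega)$ is a weighted average of the numbers $\prod_j b_{(j,1|z)}$, we have $p(x|\omega)^n\le\sum_z\prod_j b_{(j,1|z)}^n$. The rows are independent under the prior. The Dirichlet moment formula and $1-t\le e^{-t}$ give

$$\big\langle b_{(j,1|z)}^n\big\rangle_\varphi=\prod_{i=0}^{n-1}\Big(1-\frac{(Y_j-1)\xi_0}{Y_j\xi_0+i}\Big)=O\big(n^{-(Y_j-1)\xi_0}\big).$$

Hence $e^{-F(X^n)}=O(n^{-M\xi_0})$, and the claim follows from $\overline F\ge F$. □

The coefficient $\nu$ does not depend on $\xi_0$. For this true distribution, (4) therefore fails in every network with $M\ge1$ once $\xi_0>\nu/M$. If all $T_k=1$, then $\nu=M/2$ and $L=M$. In that case (4) fails for every $\xi_0>1/2$, and the coefficient in (10) is exact.

In Watanabe et al. (2009), the condition enters between their equations (38) and (41). A zero entry of $b^*$ produces a zero expected count, which does not supply the term $-(\xi_0-\frac12)\log n$ used in (41).

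### 7.2 Bounds for exponential-family observations

Watanabe et al. (2009, Sect. 8.1) note that their bound extends to conditional densities

$$c(x|b_z)=\exp\{b_z\cdot t(x)+t_0(x)-g(b_z)\},\qquad b_z\in\mathbb R^M.$$

The box gives this extension too. Suppose that the true values $b_z^*$ are interior points of the natural parameter space. Suppose also that the $b_z$ have independent priors with a common density that is continuous and positive at these points.

Give the components of $b_z$ type I when $z$ is active. Otherwise give them type III, with $b'_z$ equal to any one of the true values. For small $\varepsilon$, (8) then holds with $L=0$. For active $z$ we have $\langle b_z\rangle_r=b'_z$, so Taylor's theorem for $g$ gives

$$\Big\langle\log\frac{c(x|b'_z)}{c(x|b_z)}\Big\rangle_r=\langle g(b_z)-g(b'_z)\rangle_r=O(1/n).$$

This quantity does not depend on $x$. The factors $a_{(k,z_k)}$ are treated as before, and (9) and (4) follow.

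### 7.3 Comparison to earlier proofs

Several ingredients of Sect. 6 are known.

- Splitting true states so that $u_k$ states are in use is due to Watanabe et al. (2009, (39)–(40)).
- Taking $Q$ to be the conditional law of the hidden variables at a true parameter, with the identity behind (7), appears in Yang et al. (2020, Corollary 3.2 of the arXiv version). The bound of Watanabe (2012) rests on the same reduction to the complete data.
- Centering a trial distribution so that the linear Taylor term disappears is used by Kakade and Ng (2004), who obtain worst-case bounds for Bayesian regression with a Gaussian trial distribution. A similar use of uniform rounding errors goes back to Wallace and Freeman (1987).
- Letting redundant weights shrink while their components remain free is familiar from the Bayesian theory (Yamazaki and Watanabe 2003; Rousseau and Mengersen 2011).

The contribution here is to combine these ideas in one box, on which both terms of (7) can be bounded directly. We are not aware of an earlier proof of Theorem 1 by this route.

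The original proof derives the stationarity equations of (3), solves them in terms of Dirichlet distributions and expected counts, and writes both terms of the free energy in closed form. It then applies two-sided inequalities for the digamma and log-gamma functions and substitutes suitable counts. Section 6 needs none of these steps. It starts from the definition (3) and uses neither conjugacy nor the normalizing constant of the prior.

The general bounds of Watanabe (2012) and Yang et al. (2020) leave a prior integral or a prior mass to be evaluated for the model at hand. They also average over the sample, so they give statements in expectation or with high probability. Some averaging is needed, because $f_{x,z}$ is in general of order $n^{-1/2}$ on $B_n$, and its pointwise bound would contribute order $\sqrt n$ to (7). In Sect. 6 the averaging is over $r$, separately for each pair $(x,z)$. This is why no probabilistic estimate is needed and why $C$ is the same for all samples.

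## 8 Conclusion

We proved the upper bound of Watanabe, Shiga and Watanabe by evaluating the variational objective at a uniform distribution on a box. The proof also explains the coefficient $\nu$. Each parameter in use contributes $1/2$, each unused hidden state contributes $\phi_0$, and the conditional probabilities attached to unused states contribute nothing.
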